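\documentclass[preprint]{elsarticle}
\usepackage{a4wide}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\st}{\stackrel{st}{\rightsquigarrow}}

\newdefinition{remark}{Remark}
\newdefinition{defi}{Definition}
\newtheorem{theo}{Theorem}
\newtheorem{assump}{Assumption}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}

\begin{document}
\begin{frontmatter}

\title{A Short Proof of the Stable Limit Theorem\\ for the Hayashi--Yoshida Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Bibinger's stable central limit theorem for the Hayashi--Yoshida estimator of the quadratic covariation of two non-synchronously observed It\^o processes. No martingale limit theorem is invoked. Instead we allow square integrable drifts, which makes the model invariant under absolutely continuous changes of measure. One such change bounds the volatilities and reduces stable convergence to the fact that a bounded exponential martingale has mean one. A single second moment bound then controls both the drift and the quadratic variation of the error. The quadratic covariations of times in the asymptotic variance appear as integrated lengths of two intervals. The proof needs weaker assumptions on the coefficients and on the sampling scheme than the original one.
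\end{abstract}

\begin{keyword}
non-synchronous observations \sep Hayashi--Yoshida estimator \sep stable convergence \sep change of measure

\medskip\noindent\textit{MSC Classification:} 60F05 \sep 60G44 \sep 62G20 \sep 62M10

\medskip\noindent\textit{JEL Classification:} C14 \sep C58
\end{keyword}
\end{frontmatter}

\section{Introduction}\label{sec:1}

The quadratic covariation of two semimartingales is the standard measure of how two asset prices move together. Prices are seldom recorded at the same instants, and interpolating them onto a fine common grid biases the realized covariation towards zero, an effect that goes back to Epps \cite{epps}. Hayashi and Yoshida \cite{hy05} removed this bias by adding up the products of all pairs of increments whose time intervals overlap.

For deterministic volatilities, asymptotic normality of their estimator was proved in \cite{hy08}. In the absence of drift the estimator is then a Gaussian quadratic form, and short spectral proofs are available \cite{dy,djy}. For random volatilities the limit is mixed normal, and inference requires stable convergence. Hayashi and Yoshida \cite{hy11} proved this for a class of stopping times under H\"older-type conditions on the coefficients. Bibinger \cite[Theorem 2]{bib} treated deterministic times and merely continuous volatilities, and expressed the variance through three \emph{quadratic covariations of times}. His theorem is the subject of this article. It was extended to processes with jumps in \cite{bv}.

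The established route to such results is a stable martingale limit theorem such as that of Jacod \cite{jacod}. Besides finding the limit of the quadratic variation of the error, one has to dispose of the drift and show that the error is asymptotically orthogonal to the driving martingales and to all bounded martingales orthogonal to them. See \cite[Section 4]{koike} for an account of the method of \cite{hy11}. In \cite{bib} the conditions of Jacod's theorem are checked twice, for a synchronous part of the error and for an interpolation part. The second part also needs a Lyapunov condition, and a multivariate limit theorem joins the two.

Our proof uses no such limit theorem. It has no orthogonality or Lyapunov conditions to check, and it treats the error in one piece. Girsanov's theorem is commonly used to remove a drift once stable convergence is known \cite{mz,bib}. We use it in the other direction. Testing against a random variable amounts to a change of measure, and a change of measure only adds a square integrable drift. So once all such drifts are shown to be negligible, stability costs nothing more. The only results we quote are textbook facts: It\^o's formula, the Burkholder--Davis--Gundy and Kunita--Watanabe inequalities, Girsanov's theorem and L\'evy's continuity theorem.

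The separate ingredients have a history. Stable convergence was conceived as weak convergence under all conditional measures \cite{renyi,ae}, and exponential martingales are a classical tool for central limit theorems \cite{hh,js}. Writing the estimation error as a stochastic integral is the starting point of \cite{hy11}. That integrands with vanishing time integrals lead to stable limits is due to Rootz\'en \cite{rootzen}, and Fukasawa \cite{fukasawa} handles square integrable drifts by a density argument like ours. What we add is the change of measure in Proposition \ref{prop:crit} as a replacement for the stable limit theorem, one lemma that serves for all the stochastic averaging, and a direct derivation of Bibinger's variance from the integrands.

The article is organized as follows. Section \ref{sec:2} contains the criterion for stable convergence. Section \ref{sec:3} introduces the model and the estimator, and Section \ref{sec:4} states the limit theorem. Its proof is given in Appendix \ref{sec:A}.

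\section{Stable convergence by change of measure}\label{sec:2}

We work on a filtered probability space $(\Omega,\F,(\F_t),\P)$ satisfying the usual conditions, with a fixed horizon $T$. After a change of measure the filtration is completed again. The norm of $L^p[0,T]$ is written $\|\cdot\|_p$ and is applied to processes path by path.

\begin{defi}
Let $v\ge0$ be a finite random variable and $\nu$ the standard normal law. We write $Z_N\st\mathbf N(0,v)$ if
\begin{equation}\label{eq:stable}
\E[\xi\,\varphi(Z_N)]\longrightarrow\E\Big[\xi\int\varphi(\sqrt v\,x)\,\nu(dx)\Big]
\end{equation}
for all bounded $\F$-measurable $\xi$ and all bounded continuous $\varphi$.
\end{defi}

\begin{prop}\label{prop:crit}
Let $v,K\ge0$ be finite random variables. Suppose that for every probability measure $\Q\ll\P$ under which $K$ is almost surely bounded by a constant, there are continuous $\Q$-local martingales $\phi^N$ with $\phi^N_0=0$ such that
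\begin{equation}\label{eq:crit}
Z_N-\phi^N_T\to0\quad\text{and}\quad[\phi^N]_T\to v\qquad\text{in $\Q$-probability}.
\end{equation}
Then $Z_N\st\mathbf N(0,v)$ under $\P$.
\end{prop}

\begin{proof}
Fix $u\in\mathbb R$, $k\in\mathbb N$ and an event $B\subseteq\{K+v\le k\}$ with $\P(B)>0$. Take
\[
d\Q=\kappa^{-1}\1_B\,e^{-u^2v/2}\,d\P,\qquad\kappa=\E\big[\1_B\,e^{-u^2v/2}\big].
\]
Stopping $\phi^N$ when $[\phi^N]$ reaches $k+1$ changes it only on an event whose $\Q$-probability tends to zero, so we may assume $[\phi^N]_T\le k+1$. Then $\exp(\ii u\phi^N+u^2[\phi^N]/2)$ is a bounded $\Q$-martingale with mean one. Its terminal value and $\exp(\ii uZ_N+u^2v/2)$ are uniformly bounded under $\Q$, and by \eqref{eq:crit} their difference tends to zero in $\Q$-probability. Hence
\[
\E\big[\1_B\,e^{\ii uZ_N}\big]=\kappa\,\E_\Q\big[e^{\ii uZ_N+u^2v/2}\big]\longrightarrow\kappa=\E\big[\1_B\,e^{-u^2v/2}\big].
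\]
As $u$ is arbitrary, L\'evy's continuity theorem under $\P(\,\cdot\mid B)$ gives \eqref{eq:stable} for $\xi=\1_B$. These indicators span a dense subspace of $L^1(\P)$, so \eqref{eq:stable} holds for all $\xi$.
\end{proof}

To apply this criterion we need a model that survives the passage from $\P$ to $\Q$. We say that a continuous semimartingale $X$ has a \emph{square integrable drift} if
\[
X_t=X_0+\int_0^t\mu_s\,ds+L_t ,
\]
where $L$ is a continuous local martingale with $L_0=0$ and $\mu$ is a measurable process with $\|\mu\|_2<\infty$ almost surely. No moments of $\|\mu\|_2$ are required.

We use Girsanov's theorem in the form due to Lenglart \cite{lenglart}; see \cite[Section III.3]{js}. Let $\Q\ll\P$ have the c\`adl\`ag density process $\zeta$. Then $\inf_t\zeta_t>0$ holds $\Q$-almost surely, and for every continuous $\P$-local martingale $L$,
\begin{equation}\label{eq:girsanov}
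L-\int_0^{\cdot}\zeta_{s-}^{-1}\,d[L,\zeta]_s\quad\text{is a continuous $\Q$-local martingale.}
\end{equation}
Quadratic covariations of semimartingales, and stochastic integrals of locally bounded predictable processes, are the same under $\Q$ as under $\P$ \cite[Chapters II and IV]{protter}.

\begin{lem}\label{lem:inv}
Let $X$ have a square integrable drift under $\P$, and let $d[X]_t=\sigma_t^2\,dt$ with $\sigma$ continuous. Then $X$ has a square integrable drift under every probability measure $\Q\ll\P$.
\end{lem}

\begin{proof}
By the Kunita--Watanabe inequality, almost surely
\[
\Big|\int_0^T\psi_t\,d[L,\zeta]_t\Big|\le\|\sigma\|_\infty\,[\zeta]_T^{1/2}\,\|\psi\|_2\qquad\text{for all step functions }\psi .
\]
By Riesz's representation theorem, almost every path of $[L,\zeta]$ is therefore absolutely continuous with a derivative $\beta\in L^2[0,T]$. By \eqref{eq:girsanov} the drift of $X$ under $\Q$ is $\mu+\beta/\zeta_-$, which lies in $L^2[0,T]$ $\Q$-almost surely.
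\end{proof}

\section{The model and the synchronized estimator}\label{sec:3}

\begin{assump}\label{ass:1}
$X$ and $Y$ are continuous semimartingales with square integrable drifts, and
\[
d[X]_t=(\sigma^X_t)^2\,dt,\qquad d[Y]_t=(\sigma^Y_t)^2\,dt,\qquad d[X,Y]_t=\rho_t\sigma^X_t\sigma^Y_t\,dt
\]
for adapted processes $\sigma^X,\sigma^Y,\rho$ with continuous paths.
\end{assump}

This covers the It\^o processes of \cite[Assumption 1]{bib}, where in addition the drifts are locally bounded, the volatilities are strictly positive and Novikov's condition holds. By Lemma \ref{lem:inv}, Assumption \ref{ass:1} remains true under every $\Q\ll\P$, with the same $\sigma^X,\sigma^Y$ and $\rho$.

We observe $X$ at deterministic times $0\le t_0<\dots<t_n\le T$ and $Y$ at deterministic times $0\le\tau_0<\dots<\tau_m\le T$. Let $\delta$ be the largest gap in either of the two sets $\{0,t_0,\dots,t_n,T\}$ and $\{0,\tau_0,\dots,\tau_m,T\}$, and assume $\delta<T/2$. The \emph{refresh times} \cite{bnhls} are $T_0=t_0\vee\tau_0$ and
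\[
T_{i+1}=\big(\min\{t_j:t_j>T_i\}\vee\min\{\tau_j:\tau_j>T_i\}\big)\wedge t_n\wedge\tau_m ,
\]
up to the first index $N$ with $T_N=t_n\wedge\tau_m$. They satisfy $\Delta T_{i+1}:=T_{i+1}-T_i\le\delta$. The next and previous ticks at $T_i$ are
\begin{align*}
g_i&=\min\{t_j:t_j\ge T_i\},& l_{i+1}&=\max\{t_j:t_j\le T_i\},\\
\gamma_i&=\min\{\tau_j:\tau_j\ge T_i\},&\lambda_{i+1}&=\max\{\tau_j:\tau_j\le T_i\},
\end{align*}
and we set $l_0=t_0$, $\lambda_0=\tau_0$. These are the times produced by the synchronization algorithm of \cite{palandri,bib}. Since at least one process is observed at $T_i$,
\begin{equation}\label{eq:ticks}
g_i\wedge\gamma_i=T_i=l_{i+1}\vee\lambda_{i+1}.
\end{equation}
In the synchronized form of \cite{bib}, the Hayashi--Yoshida estimator is
\begin{equation}\label{eq:HY}
\widehat{[X,Y]}_T=\sum_{i=1}^N(X_{g_i}-X_{l_i})(Y_{\gamma_i}-Y_{\lambda_i}).
\end{equation}
We consider a sequence of sampling schemes. As is customary, we index it by $N$ and mostly suppress the index.

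\begin{assump}\label{ass:2}
$N\delta^2\to0$.
\end{assump}

This forces $N\to\infty$, because $(N+2)\delta\ge T$. Assumption 2 of \cite{bib} requires $n$ and $m$ to be of the same order and $\delta=O(n^{-2/3-\alpha})$ for some $\alpha>0$. It implies ours, since $N\le n\wedge m$.

\section{Asymptotic distribution of the estimator}\label{sec:4}

Following \cite{bib}, write $\widehat{[X,Y]}_T-[X,Y]_T=D^N_T+A^N_T$, where
\[
D^N_T=\sum_{i=1}^N(X_{T_i}-X_{T_{i-1}})(Y_{T_i}-Y_{T_{i-1}})-[X,Y]_T
\]
is the error one would make with synchronous observations at the refresh times, and the remainder $A^N_T$ is caused by asynchronicity. For us this decomposition serves to interpret the variance. The limit law of the total error does not rely on those of its parts.

\begin{defi}[quadratic covariations of times, \cite{bib}]
For $0\le i<N$ put
\begin{align*}
f_i&=(T_i-\lambda_i)(g_i-T_i)+(T_i-l_i)(\gamma_i-T_i)+\Delta T_{i+1}\big((T_i-l_{i+1})+(T_i-\lambda_{i+1})\big),\\
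h_i&=(T_i-l_{i+1})(g_i-T_i)+(T_i-\lambda_{i+1})(\gamma_i-T_i),
\end{align*}
and for $t\in[0,T]$ put
\[
G^N(t)=\frac NT\sum_{T_{i+1}\le t}(\Delta T_{i+1})^2,\qquad
F^N(t)=\frac NT\sum_{T_{i+1}\le t}f_i,\qquad
H^N(t)=\frac NT\sum_{T_{i+1}\le t}h_i .
\]
\end{defi}

\begin{assump}\label{ass:3}
The nondecreasing functions $G^N,F^N,H^N$ converge pointwise on $[0,T]$ to continuous functions $G,F,H$.
\end{assump}

Assumption 3 of \cite{bib} asks moreover for continuously differentiable limits and for uniform convergence of difference quotients. The latter requirement is already absent from \cite{bv}, where the drifts are continuous and the mesh condition is stronger. Each of our three assumptions thus follows from its counterpart in \cite{bib}. With $dG=G'(t)\,dt$, and likewise for $F$ and $H$, the next result contains \cite[Theorem 2]{bib}.

\begin{theo}\label{thm}
Under Assumptions \ref{ass:1}, \ref{ass:2} and \ref{ass:3},
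\[
\sqrt N\,\Big(\widehat{[X,Y]}_T-[X,Y]_T\Big)\st\mathbf N\big(0,\,v_{D_T}+v_{A_T}\big),
\]
where
\[
v_{D_T}=T\int_0^T(\sigma^X_t\sigma^Y_t)^2(1+\rho_t^2)\,dG(t),\qquad
v_{A_T}=T\int_0^T(\sigma^X_t\sigma^Y_t)^2\big(dF(t)+2\rho_t^2\,dH(t)\big).
\]
Moreover, $\sqrt N\,D^N_T\st\mathbf N(0,v_{D_T})$ and $\sqrt N\,A^N_T\st\mathbf N(0,v_{A_T})$.
\end{theo}

\noindent\textbf{Example.} Let $T=1$, $t_j=j/n$ and $\tau_j=(j+\frac12)/n$. Away from the end points, $\Delta T_{i+1}=1/n$, $f_i=1/n^2$ and $h_i=1/(4n^2)$. So $G(t)=F(t)=t$ and $H(t)=t/4$, and the asymptotic variance is $\int_0^1(\sigma^X_t\sigma^Y_t)^2(2+\frac32\rho_t^2)\,dt$. This agrees with the Gaussian computation in \cite[Theorem 4.3]{djy}.

\begin{remark}
Two of the differences from \cite{bib} matter even in the original setting.

First, the condition on difference quotients is stated there for every sequence of step sizes of order $O(1/N)$, and read literally it cannot hold. For positive steps below $\min_i\Delta T_i$ the quotients of $G^N$ vanish at the refresh times, which forces $G'\equiv0$, whereas $G(T)-G(0)\ge T$ by the Cauchy--Schwarz inequality. Theorem \ref{thm} does not use this condition in any form.

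Second, the two drifts cannot always be removed by a common change of measure. For example, take a Brownian motion $X$ and $Y_t=X_t+t$. Our proof does not remove them in this way and includes the case $|\rho|=1$.
\end{remark}

\appendix
\renewcommand{\thesection}{\Alph{section}}
\section{Proof of Theorem \ref{thm}}\label{sec:A}

For an interval $I=(a,b]$ with $a\le b$ we write $|I|=b-a$ and $X(I)=X_b-X_a$, and likewise for other processes. We first prove a limit theorem for stochastic integrals of increments over short windows. Then we show that the three errors in Theorem \ref{thm} are integrals of this kind.

\subsection{A limit theorem for short windows}

\begin{prop}\label{prop:win}
Let Assumption \ref{ass:1} hold, and let $\eps=\eps_N>0$ satisfy $N\eps^2\to0$. For each $N$ and $t\in[0,T]$ let $I_t,J_t\subseteq((t-\eps)^+,t]$ be deterministic, possibly empty, intervals whose end points are Borel functions of $t$. Suppose that for all $t\in[0,T]$
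\begin{equation}\label{eq:lengths}
N\int_0^t(|I_s|+|J_s|)\,ds\to\Gamma_1(t),\qquad 2N\int_0^t|I_s\cap J_s|\,ds\to\Gamma_2(t),
\end{equation}
with $\Gamma_1,\Gamma_2$ continuous. Then
\begin{equation}\label{eq:Z}
Z_N:=\sqrt N\Big(\int_0^TX(I_t)\,dY_t+\int_0^TY(J_t)\,dX_t\Big)\st\mathbf N(0,v),
\end{equation}
where $v=\int_0^T(\sigma^X_t\sigma^Y_t)^2\big(d\Gamma_1(t)+\rho_t^2\,d\Gamma_2(t)\big)$.
\end{prop}

The drift and the quadratic variation are both handled by the following lemma.

\begin{lem}\label{lem:avg}
Let $\eta=\eta^N$ be measurable processes such that $\E[\eta_s\eta_t]=0$ for $|t-s|\ge\eps$ and $\eps\,\E\|\eta\|_2^2\to0$. Let $\psi$ be a measurable process that does not depend on $N$. Then $\int_0^T\eta_t\psi_t\,dt\to0$ in probability in each of the following cases:
\begin{enumerate}
\item[(a)] $\E\|\eta\|_2=O(1)$, and $\|\psi\|_2<\infty$ almost surely;
\item[(b)] $\E\|\eta\|_1=O(1)$, and $\psi$ has continuous paths.
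\end{enumerate}
\end{lem}

\begin{proof}
For every interval $S\subseteq[0,T]$,
\[
\E\Big[\Big(\int_S\eta_t\,dt\Big)^2\Big]\le\iint_{|t-s|<\eps}\tfrac12\,\E[\eta_s^2+\eta_t^2]\,ds\,dt\le2\eps\,\E\|\eta\|_2^2\to0 .
\]
Let $\psi^k$ be the step function obtained by averaging $\psi$ over $k$ equal subintervals of $[0,T]$. By the display, $\int_0^T\eta_t\psi^k_t\,dt\to0$ in probability for fixed $k$. The remaining error is at most $\|\eta\|_2\|\psi-\psi^k\|_2$ in case (a) and at most $\|\eta\|_1\|\psi-\psi^k\|_\infty$ in case (b). In both cases the first factor is bounded in probability, while the second does not depend on $N$ and tends to zero almost surely as $k\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:win}]
We apply Proposition \ref{prop:crit} with $K=\|\sigma^X\|_\infty+\|\sigma^Y\|_\infty$. Fix $\Q\ll\P$ under which $K$ is bounded. All expectations and limits in this proof refer to $\Q$, and $C$ denotes constants independent of $N$ and $t$. By Lemma \ref{lem:inv},
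\[
dX_t=\mu^X_t\,dt+dL_t,\qquad dY_t=\mu^Y_t\,dt+dM_t,\qquad\|\mu^X\|_2+\|\mu^Y\|_2<\infty,
\]
with continuous $\Q$-local martingales $L,M$. The densities $c^X=(\sigma^X)^2$, $c^Y=(\sigma^Y)^2$ and $c^{XY}=\rho\sigma^X\sigma^Y$ of $[L]$, $[M]$ and $[L,M]$ are continuous and bounded by a constant. Put
\[
U_t=\sqrt N\,L(I_t),\qquad V_t=\sqrt N\,M(J_t),\qquad\phi^N=\int_0^\cdot U_t\,dM_t+\int_0^\cdot V_t\,dL_t .
\]
We have to verify \eqref{eq:crit}.

\medskip\noindent\emph{Moments.}
For fixed $t$, the variables $U_t$ and $V_t$ are the values at time $t$ of the martingales $\sqrt N\int\1_{I_t}\,dL$ and $\sqrt N\int\1_{J_t}\,dM$, which vanish up to time $(t-\eps)^+$. Hence $U_t$ and
\[
\eta_t:=U_tV_t-N\,[L,M](I_t\cap J_t)
\]
are $\F_t$-measurable and have conditional mean zero given $\F_{(t-\eps)^+}$. In particular $\E[U_sU_t]=\E[\eta_s\eta_t]=0$ for $|t-s|\ge\eps$. With $w_t=N(|I_t|+|J_t|)$, the Burkholder--Davis--Gundy inequality gives
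\[
\E[U_t^2]\le Cw_t,\qquad\E[\eta_t^2]\le Cw_t^2 .
\]
By \eqref{eq:lengths} we have $\|w\|_1=O(1)$, and so $\eps\|w\|_2^2\le2N\eps^2\|w\|_1\to0$. Thus Lemma \ref{lem:avg}(a) applies to $U$, and Lemma \ref{lem:avg}(b) applies to $\eta$.

\medskip\noindent\emph{The drift.}
With $R_t=\sqrt N\int_{I_t}\mu^X_s\,ds$,
\[
\sqrt N\int_0^TX(I_t)\,dY_t-\int_0^TU_t\,dM_t=\int_0^TU_t\mu^Y_t\,dt+\int_0^TR_t\mu^Y_t\,dt+\int_0^TR_t\,dM_t .
\]
The first term on the right is $o_p(1)$ by Lemma \ref{lem:avg}(a). The second is at most $\|R\|_2\|\mu^Y\|_2$ in absolute value, and the third has quadratic variation at most $C\|R\|_2^2$. Both are $o_p(1)$, because by the Cauchy--Schwarz inequality
\[
\|R\|_2^2\le N\eps\int_0^T\!\!\int_{(t-\eps)^+}^t(\mu^X_s)^2\,ds\,dt\le N\eps^2\|\mu^X\|_2^2\to0 .
\]
Exchanging the roles of $X$ and $Y$ and adding, we get $Z_N-\phi^N_T=o_p(1)$.

\medskip\noindent\emph{The quadratic variation.}
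We have
\[
[\phi^N]_T=\int_0^T\big(U_t^2c^Y_t+V_t^2c^X_t+2U_tV_tc^{XY}_t\big)\,dt .
\]
By Lemma \ref{lem:avg}(b), replacing $U_tV_t$ by $N[L,M](I_t\cap J_t)$ changes this integral by $o_p(1)$. The new factor differs from $N|I_t\cap J_t|\,c^{XY}_t$ by at most $w_t\sup_{|r-s|\le\eps}|c^{XY}_r-c^{XY}_s|$, and the time integral of this bound tends to zero almost surely. The same argument, with both factors equal to $U_t$ or both equal to $V_t$, replaces $U_t^2$ by $N|I_t|\,c^X_t$ and $V_t^2$ by $N|J_t|\,c^Y_t$. Therefore
\[
[\phi^N]_T=\int_0^Tc^X_tc^Y_t\;N(|I_t|+|J_t|)\,dt+\int_0^T(c^{XY}_t)^2\;2N|I_t\cap J_t|\,dt+o_p(1).
\]
By \eqref{eq:lengths}, the measures $N(|I_t|+|J_t|)\,dt$ and $2N|I_t\cap J_t|\,dt$ converge weakly to $d\Gamma_1$ and $d\Gamma_2$. The integrands have continuous paths, so $[\phi^N]_T\to v$ in probability.
\end{proof}

\subsection{The windows of the Hayashi--Yoshida estimator}

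\noindent\emph{End effects.}
Add $T_0$ and $T_N$ to both sets of observation times, discard all observation times outside $[T_0,T_N]$, and replace the target $[X,Y]_T$ by $[X,Y]((T_0,T_N])$. The refresh times stay the same, and the target changes by $O_p(\delta)$. In \eqref{eq:HY}, $F^N$ and $H^N$, at most the first two and the last two summands change. So $F^N$ and $H^N$ change by $O(N\delta^2)$. An increment of $X$ or $Y$ over a deterministic interval of length at most $3\delta$ is $O_p(\sqrt\delta)$, since its drift part is $O_p(\sqrt\delta)$ by the Cauchy--Schwarz inequality and its martingale part has quadratic variation $O_p(\delta)$. So the estimator changes by $O_p(\delta)=o_p(N^{-1/2})$. For the same reason, the convention used for the first and last step of the synchronization is immaterial.

We may therefore work with the modified scheme and target. Now both processes are observed at $T_0$ and in every interval $(T_i,T_{i+1}]$. Hence
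\begin{equation}\label{eq:order}
g_i\vee\gamma_i\le T_{i+1}\quad\text{and}\quad l_i\vee\lambda_i\le l_{i+1}\wedge\lambda_{i+1}\qquad(0\le i<N).
\end{equation}

\medskip\noindent\emph{The error as a stochastic integral.}
For $t\in(T_i,T_{i+1}]$ define
\[
r(t)=T_i,\qquad
a(t)=\begin{cases}l_i,&t\le\gamma_i,\\ l_{i+1},&t>\gamma_i,\end{cases}\qquad
b(t)=\begin{cases}\lambda_i,&t\le g_i,\\ \lambda_{i+1},&t>g_i,\end{cases}
\]
and put $r(t)=a(t)=b(t)=t$ outside $(T_0,T_N]$. Then $t-3\delta\le a(t),b(t)\le r(t)\le t$. We claim that
\begin{equation}\label{eq:rep}
D^N_T+A^N_T=\int_0^T(X_t-X_{a(t)})\,dY_t+\int_0^T(Y_t-Y_{b(t)})\,dX_t .
\end{equation}
Let $\I_k=(l_k,g_k]$ and $\J_k=(\lambda_k,\gamma_k]$. By \eqref{eq:ticks}, $\I_k\cap\J_k=(T_{k-1},T_k]$, so It\^o's product rule gives
\[
X(\I_k)Y(\J_k)-[X,Y]((T_{k-1},T_k])=\int_{\J_k}X(\I_k\cap[0,t])\,dY_t+\int_{\I_k}Y(\J_k\cap[0,t])\,dX_t .
\]
Sum over $k=1,\dots,N$, and consider the integrand of $dY_t$ at a time $t\in(T_i,T_{i+1}]$. The $k$th term vanishes unless $T_{k-1}=l_k\vee\lambda_k<t\le\gamma_k$, which by \eqref{eq:order} leaves only $k=i+1$ and $k=i$. The term $k=i+1$ contributes $X_t-X_{l_{i+1}}$. The term $k=i$ is present only if $t\le\gamma_i$. In that case $\gamma_i>T_i$, so $g_i=T_i=l_{i+1}$, and the term contributes $X_{l_{i+1}}-X_{l_i}$. In both cases the total is $X_t-X_{a(t)}$. The integrand of $dX_t$ is found by symmetry, which proves \eqref{eq:rep}.

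The product rule on the intervals $(T_{k-1},T_k]$ shows that $D^N_T$ is given by the right side of \eqref{eq:rep} with $r$ in place of $a$ and $b$, and $A^N_T$ is the difference. So each of the three errors, multiplied by $\sqrt N$, has the form \eqref{eq:Z} with $\eps=3\delta$. The windows are listed in the table below.

\medskip\noindent\emph{The lengths of the windows.}
Fix $0\le i<N$. By symmetry we may assume that $Y$ is observed at $T_i$, so that $\gamma_i=\lambda_{i+1}=T_i$. For $t\in(T_i,T_{i+1}]$ the windows $(a(t),T_i]$ and $(b(t),T_i]$ of $A^N_T$ then have the lengths
\[
T_i-l_{i+1}\qquad\text{and}\qquad(T_i-\lambda_i)\1_{\{t\le g_i\}} .
\]
By \eqref{eq:order}, $\lambda_i\le l_{i+1}$, so their intersection has length $(T_i-l_{i+1})\1_{\{t\le g_i\}}$. Since $g_i\le T_{i+1}$, the sum of the two lengths and the length of the intersection integrate over $(T_i,T_{i+1}]$ to
\[
\Delta T_{i+1}(T_i-l_{i+1})+(T_i-\lambda_i)(g_i-T_i)=f_i\qquad\text{and}\qquad(T_i-l_{i+1})(g_i-T_i)=h_i .
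\]
Both windows of $D^N_T$ equal $(T_i,t]$, whose length integrates to $(\Delta T_{i+1})^2/2$. The windows of $D^N_T+A^N_T$ are obtained by appending $(T_i,t]$ to those of $A^N_T$, so the integrals add:
\[
\renewcommand{\arraystretch}{1.5}
\begin{array}{c|cc|cc}
\text{error}&I_t&J_t&\int_{T_i}^{T_{i+1}}(|I_t|+|J_t|)\,dt&2\int_{T_i}^{T_{i+1}}|I_t\cap J_t|\,dt\\ \hline
D^N_T&(r(t),t]&(r(t),t]&(\Delta T_{i+1})^2&(\Delta T_{i+1})^2\\
A^N_T&(a(t),r(t)]&(b(t),r(t)]&f_i&2h_i\\
D^N_T+A^N_T&(a(t),t]&(b(t),t]&(\Delta T_{i+1})^2+f_i&(\Delta T_{i+1})^2+2h_i
\end{array}
\]
Multiply by $N$ and sum over all $i$ with $T_{i+1}\le t$. The incomplete last interval contributes $O(N\delta^2)$ to the integrals in \eqref{eq:lengths}. By Assumptions \ref{ass:2} and \ref{ass:3}, condition \eqref{eq:lengths} therefore holds for the three rows, with $(\Gamma_1,\Gamma_2)$ equal to
\[
(TG,\,TG),\qquad(TF,\,2TH),\qquad\big(T(G+F),\,T(G+2H)\big).
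\]
Proposition \ref{prop:win} gives the three assertions of Theorem \ref{thm}, with variances $v_{D_T}$, $v_{A_T}$ and $v_{D_T}+v_{A_T}$.\hfill$\Box$

\end{document}
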